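# A SHORT PROOF OF LINEAR CONVERGENCE FOR MOVING PROXIMAL CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solver for zero-sum games can stabilize its iterates by pulling them toward a center that slowly follows them. Anonymous (2026) proved that, for center speeds in an explicit window, the last iterate converges linearly to an exact Nash equilibrium. That proof follows the resolvent of the moving center and relies on the theorems of Minty and Robinson. We give a shorter, elementary proof of the full statement, with the same window, rate, prefactor, and endpoint. It rests on one observation: a single projected step lands exactly on the regularized equilibrium of a displaced center. One inner-product inequality then bounds both the error of the iterate and the motion of the center. The argument also widens the window by a factor between one and two.

## 1 INTRODUCTION

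Regret minimization solves two-player zero-sum extensive-form games through the average of its iterates (Zinkevich et al., 2007). Regularizing toward a fixed center makes the iterates themselves converge, but in general to a biased point (Sokota et al., 2023). Moving the center can remove the bias. The main theorem of Anonymous (2026, Theorem 4.5), which we call the *window theorem*, gives an explicit linear rate when the center moves at a sufficiently small constant speed.

The original proof treats each iterate as an approximation to the regularized equilibrium $J(\mu_t)$ of the current center $\mu_t$. Since this target moves, the proof needs a theory of the map $J$. It identifies $J$ as the resolvent of a maximally monotone operator and obtains firm nonexpansiveness from Minty's theorem. It then bounds separately how far $J(\mu_t)$ lies from the Nash set, from $\mu_t$, and from $J(\mu_{t+1})$. The error bound behind the first estimate comes from Robinson's theorem on polyhedral multifunctions and a covering argument.

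We assign the error to the center instead. The output of a step is an exact regularized equilibrium for a displaced center, and the displacement is at most a fixed multiple of the step length. It remains to control step lengths, which the Lipschitz bound on the update does directly. There is no moving target to follow, and we never compare the regularized equilibria of two successive centers.

The contributions are as follows.

- We prove the window theorem in full (Theorem 4.4). A single estimate for one projected step (Lemma 4.2) replaces the resolvent theory and its three estimates. A check at finitely many vertices replaces Robinson's theorem and the covering argument (Lemma 4.1).
- The resulting recursion has a smaller coupling coefficient than the original one. Adding its two inequalities gives linear convergence on a strictly larger window (Corollary 4.5).

## 2 RELATED WORK

The only earlier proof of the window theorem known to us is that of Anonymous (2026). Corollary A.1 there gives a weighted-sum variant that uses the same lemmas and has a weaker rate. We keep that paper's Lipschitz estimate, convexity step for the center, diagonal rescaling of the comparison matrix, and weighted-sum device, and prove each where it is used. Absorbing a residual into the proximal center goes back to Rockafellar (1976, Proposition 3). The Pythagorean derivation of the factor $\sigma$ below is also his, and Luque (1984) extended it to non-unique solutions. The vertex argument for the error bound is essentially that of Gilpin et al. (2012). Chen (2026) propagates residuals through a changing regularization, with a fixed anchor and a vanishing weight. Averaged centers also occur in doubly smoothed gradient descent–ascent (Zheng et al., 2023) and in the local analysis of Savcı (2026). What we add is the one-step estimate that turns the displaced center into a closed recursion with the constants of the window theorem.

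## 3 PRELIMINARIES

**The game.** Let $X$ and $Y$ be nonempty polytopes, such as the sequence-form strategy sets of a game with perfect recall, and let $A$ be the payoff matrix. For $z=(x,y)$ put $Fz=(-Ay,A^\top x)$. This linear map is skew, with Euclidean operator norm $L=\|A\|_2$. On $Z=X\times Y$ the saddle gap is

$$
\mathrm{NashConv}(z)=\max_{x'\in X}x'^\top Ay-\min_{y'\in Y}x^\top Ay'=\max_{z'\in Z}\langle Fz,z-z'\rangle=\max_{z'\in Z}\langle z,Fz'\rangle. \tag{1}
$$

It is nonnegative and convex. Its zero set $Z^\star$, the set of Nash equilibria, is closed and convex, and is nonempty by the minimax theorem. Hence $d(z):=\operatorname{dist}(z,Z^\star)$ is convex and 1-Lipschitz. For any Lipschitz constant $L_{\rm gap}$ of the gap we have $\mathrm{NashConv}\le L_{\rm gap}\,d$. The last expression in (1) allows $L_{\rm gap}=\sqrt2LR$, where $R$ bounds the norms of points of $X$ and $Y$.

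Let $N_Z(z)=\{n:\langle n,z'-z\rangle\le0\text{ for all }z'\in Z\}$ be the normal cone. A *modulus* is a number $\gamma>0$ such that

$$
d(z)\le\gamma\|g\|\qquad\text{for all }z\in Z\text{ and }g\in Fz+N_Z(z). \tag{2}
$$

**The update.** The Euclidean projection $\Pi_Z$ is nonexpansive and satisfies $v-\Pi_Zv\in N_Z(\Pi_Zv)$. Given a step size $\eta>0$ and a proximal weight $\tau>0$, define

$$
G_\mu(z)=\Pi_Z(Kz+h\mu),\qquad K=\frac{I-\eta F}{1+\eta\tau},\qquad h=\frac{\eta\tau}{1+\eta\tau}.
$$

Starting from any $z_0,\mu_0\in Z$, the method with speed $\beta\in(0,1]$ is

$$
z_{t+1}=G_{\mu_t}(z_t),\qquad \mu_{t+1}=(1-\beta)\mu_t+\beta z_{t+1}. \tag{3}
$$

Its rate is expressed through two constants, written $\rho_{\rm in}$ and $\rho_J$ by Anonymous (2026):

$$
\rho=\frac{\sqrt{1+\eta^2L^2}}{1+\eta\tau},\qquad \sigma=\frac{\gamma\tau}{\sqrt{1+\gamma^2\tau^2}}<1.
$$

Throughout we assume the step-size condition $\eta(L^2-\tau^2)<2\tau$, which is equivalent to $\rho<1$. Skewness gives $\|v-\eta Fv\|^2=\|v\|^2+\eta^2\|Fv\|^2$. Therefore $\|K\|\le\rho$ and

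$$
\|G_\mu(z)-G_{\mu'}(z')\|\le\rho\|z-z'\|+h\|\mu-\mu'\|. \tag{4}
$$

In particular, $G_{\mu_0}$ is a contraction of $Z$ and has a unique fixed point $z^\star_\tau(\mu_0)$. Put $e_0=\|z_0-z_\tau^\star(\mu_0)\|$ and $a_t=d(\mu_t)$.

## 4 THE WINDOW

Two lemmas lead to a recursion, and the theorem is read off from it. The proofs are in Appendix A.

**Lemma 4.1 (Error bound).** *Every game as above has a modulus.*

From now on $\gamma$ is an arbitrary modulus, so nothing depends on the value found in the proof of Lemma 4.1.

**Lemma 4.2 (One step).** *Let $w,\mu\in Z$, $w^+=G_\mu(w)$, and $r=d(\mu)+\frac{\rho}{h}\|w^+-w\|$. Then*

$$
d(w^+)\le\sigma r\qquad\text{and}\qquad\|w^+-\mu\|\le r.
$$

For linear convergence it suffices to apply this lemma to the iterates. To obtain the original prefactor as well, we allow a companion sequence that uses the same centers but may start elsewhere. On a first reading, take $w_t=z_t$.

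**Proposition 4.3 (Step-length recursion).** *Fix $w_0\in Z$, let $w_{t+1}=G_{\mu_t}(w_t)$, and put*

$$
u_t=\|z_t-w_t\|+\frac{\sigma}{h}\|w_{t+1}-w_t\|,\qquad b_t=\rho u_t+\sigma a_t.
$$

*Then, for all $t\ge0$,*

$$
d(z_{t+1})\le b_t,\qquad \sigma\|z_{t+1}-\mu_t\|\le b_t, \tag{5}
$$

$$
u_{t+1}\le\rho u_t+\beta b_t,\qquad a_{t+1}\le(1-\beta)a_t+\beta b_t. \tag{6}
$$

**Theorem 4.4 (Window theorem; Anonymous, 2026).** *Assume $\eta(L^2-\tau^2)<2\tau$ and $\beta\in(0,1]$. Define*

$$
M=\begin{bmatrix}\rho(1+\beta)&\beta\\ \beta\rho&1-\beta(1-\sigma)\end{bmatrix},\qquad \bar\beta=\frac{(1-\rho)(1-\sigma)}{\rho(2-\sigma)},
$$

*and let $\lambda$ be the spectral radius of $M$.*

*(i) For all $t\ge0$,*

$$
\mathrm{NashConv}(z_t)\le L_{\rm gap}\sqrt{1+\sigma^2}\;\rho^{-1/2}\,\lambda^t\,\|(e_0,a_0)\|.
$$

*(ii) If $\beta<\bar\beta$, then $\lambda<1$. If $\beta=\bar\beta$, then $\lambda=1$.*

*(iii) If $\beta<\bar\beta$, there is $z_\infty\in Z^\star$ with $\|z_t-z_\infty\|=O(\lambda^t)$.*

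The coefficient matrix of (6) is $M$ with its upper-right entry lowered from $\beta$ to $\sigma\beta$. Theorem 4.4 discards this gain. Keeping it enlarges the window.

**Corollary 4.5 (A wider window).** *Under the same step-size condition, $z_t$ converges linearly to a Nash equilibrium for every $\beta\in(0,1]$ with*

$$
\beta<\frac{(1-\rho)(1-\sigma)}{\rho}=(2-\sigma)\bar\beta.
$$

This is consistent with part (ii). As Anonymous (2026) notes, the endpoint $\bar\beta$ is sharp for the matrix $M$ and need not be sharp for the iterates.

## 5 CONCLUSION

The window theorem follows from the Lipschitz bound on the update and one inequality at a displaced center. The only fixed point needed is the one that defines $e_0$ in the statement. The same inequalities give a larger window, which we do not claim is optimal.

## AI USE STATEMENT

An AI system produced the argument and the text.

## REPRODUCIBILITY STATEMENT

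Appendix A proves every statement of Section 4. No step relies on numerical computation or assumes a result of Anonymous (2026).

## REFERENCES

Anonymous. A rate spectrum for moving proximal centers in sequence-form games. Submitted to ICLR 2027, 2026.

Zihao Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905, 2026.

Andrew Gilpin, Javier Peña, and Tuomas Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 133:279–298, 2012.

Fernando Javier Luque. Asymptotic convergence analysis of the proximal point algorithm. *SIAM Journal on Control and Optimization*, 22(2):277–293, 1984.

R. Tyrrell Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

Can Savcı. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688, 2026.

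Samuel Sokota, Ryan D'Orazio, J. Zico Kolter, Nicolas Loizou, Marc Lanctot, Ioannis Mitliagkas, Noam Brown, and Christian Kroer. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. In *International Conference on Learning Representations*, 2023.

Taoli Zheng, Linglingzhi Zhu, Anthony Man-Cho So, Jose Blanchet, and Jiajin Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. arXiv:2212.12978, 2023.

Martin Zinkevich, Michael Johanson, Michael Bowling, and Carmelo Piccione. Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems*, 2007.

## A PROOFS FOR SECTION 4

### Proof of Lemma 4.1 (error bound)

By (1), the gap is the maximum of finitely many linear forms, one for each vertex of $Z$. So $Z$ is a finite union of polytopes on each of which the gap is linear. Since the gap is positive off $Z^\star$, there is $c>0$ with $d\le c\,\mathrm{NashConv}$ at the finitely many vertices of these polytopes. Convexity of $d$ extends the inequality to each polytope, hence to $Z$. For $g\in Fz+N_Z(z)$ we get

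$$
d(z)\le c\max_{z'\in Z}\langle Fz,z-z'\rangle\le c\max_{z'\in Z}\langle g,z-z'\rangle\le c\operatorname{diam}(Z)\,\|g\|.\qquad\square
$$

### Proof of Lemma 4.2 (one step)

Let $p$ be the equilibrium nearest to $\mu$, and define the displaced center

$$
\nu=\mu+h^{-1}K(w-w^+),\qquad\text{so that}\qquad\|p-\mu\|+\|\nu-\mu\|\le r.
$$

By construction, $w^+=\Pi_Z(Kw^++h\nu)$. Since $I-K=h(I+F/\tau)$, the normal-cone property of the projection reads

$$
\tau(\nu-w^+)\in Fw^++N_Z(w^+). \tag{7}
$$

Using (7), skewness, and $p\in Z^\star$ in turn,

$$
\tau\langle\nu-w^+,w^+-p\rangle\ge\langle Fw^+,w^+-p\rangle=\langle Fp,w^+-p\rangle\ge0. \tag{8}
$$

Thus $w^+$ lies in the ball with diameter $[p,\nu]$. Its radius is at most $r/2$ and its midpoint $(p+\nu)/2$ is within $r/2$ of $\mu$, so $\|w^+-\mu\|\le r$.

By (2) and (7), $d(w^+)\le\gamma\tau\|\nu-w^+\|$. Together with (8), this gives

$$
\frac{d(w^+)^2}{\sigma^2}=d(w^+)^2+\frac{d(w^+)^2}{\gamma^2\tau^2}\le\|w^+-p\|^2+\|\nu-w^+\|^2\le\|\nu-p\|^2\le r^2.\qquad\square
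$$

### Proof of Proposition 4.3 (step-length recursion)

Apply Lemma 4.2 to $(w_t,\mu_t)$. Its number $r$ satisfies $b_t=\rho\|z_t-w_t\|+\sigma r$. By (4), $z_{t+1}$ is within $\rho\|z_t-w_t\|$ of $w_{t+1}$. The triangle inequality and $\sigma<1$ now give both parts of (5).

Applying (4) to each term of $u_{t+1}$, and convexity of $d$ to $a_{t+1}$, yields

$$
u_{t+1}\le\rho u_t+\sigma\|\mu_{t+1}-\mu_t\|,\qquad a_{t+1}\le(1-\beta)a_t+\beta d(z_{t+1}).
$$

Since $\mu_{t+1}-\mu_t=\beta(z_{t+1}-\mu_t)$, the last term of each inequality is at most $\beta b_t$ by (5). $\square$

### Proof of Theorem 4.4 (window theorem)

*(i) Rate.* Take $w_0=z_\tau^\star(\mu_0)$, so that $w_1=w_0$ and $u_0=e_0$. Write $v_t=(u_t,a_t)^\top$. By (6), $v_{t+1}\le Mv_t$ entrywise. As $M$ is nonnegative, $v_t\le M^tv_0$. We claim that

$$
d(z_t)\le(1,\sigma)\,M^tv_0. \tag{9}
$$

For $t=0$, Lemma 4.2 gives $d(w_0)\le\sigma a_0$, so $d(z_0)\le e_0+\sigma a_0$. For $t\ge1$, (5) gives $d(z_t)\le(\rho,\sigma)M^{t-1}v_0$, and

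$$
(1,\sigma)M-(\rho,\sigma)=\beta\,\big(\rho+\rho\sigma,\ 1-\sigma+\sigma^2\big)\ge0.
$$

This proves (9). With $D=\operatorname{diag}(1,\sqrt\rho)$, the matrix $S=D^{-1}MD$ is symmetric, so $\|M^t\|=\|DS^tD^{-1}\|\le\rho^{-1/2}\lambda^t$. Cauchy–Schwarz in (9) and $\mathrm{NashConv}\le L_{\rm gap}\,d$ give (i).

*(ii) Window and endpoint.* The symmetric matrix $S$ has positive trace, so $\lambda$ is its larger eigenvalue. The smaller one satisfies $\lambda'\le S_{22}=1-\beta(1-\sigma)<1$. The identity

$$
(1-\lambda)(1-\lambda')=\det(I-M)=\beta\rho(2-\sigma)(\bar\beta-\beta)
$$

therefore shows that $1-\lambda$ has the sign of $\bar\beta-\beta$.

*(iii) Limit.* Here $\lambda<1$ and $v_t=O(\lambda^t)$. By (5), both $z_{t+1}-\mu_t$ and $\mu_{t+1}-\mu_t=\beta(z_{t+1}-\mu_t)$ are $O(\lambda^t)$. Hence $\mu_t$ and $z_t$ converge to a common limit at that rate. The limit lies in $Z^\star$ because $a_t\to0$. $\square$

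Requiring $\gamma>0$ loses nothing. If (2) holds with $\gamma=0$, then $Z^\star=Z$, so (i) is trivial, and the proof of (ii) is unchanged. Linear convergence follows by using a small positive modulus, since $\bar\beta$ is continuous in $\gamma$.

### Proof of Corollary 4.5 (a wider window)

The hypothesis says that $\kappa:=1-\sigma-\beta\rho/(1-\rho)$ is positive. Take $w_0=z_0$ and set

$$
W_t=\frac{\rho}{1-\rho}\,u_t+\frac{\sigma}{\beta}\,a_t.
$$

Adding the inequalities (6) with these weights gives $W_{t+1}\le W_t-\kappa b_t$. With $m=\min\{1-\rho,\beta\}$ we have $mW_t\le b_t\le W_t$. Hence

$$
d(z_{t+1})\le b_t\le(1-\kappa m)^t\,W_0.
$$

Convergence to a point of $Z^\star$ at this rate follows as in part (iii). $\square$
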